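\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ltrn}{\ell^{\mathrm{trn}}}
\newcommand{\lval}{\ell^{\mathrm{val}}}

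\begin{document}

\title{A Short Convergence Proof for Meta-Learning\\ with Learnable Mirror Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Meta-learning with mirror descent (MetaMiDA) learns an initialization together with a mirror map, so that a new task can be fitted in a few steps. The main theorem of Zhang, Li, and Giannakis bounds the expected meta-gradient norm of this method, and yields an $\epsilon$-stationary point in $\mathcal{O}(\epsilon^{-2})$ iterations. Its proof takes three propositions, seven lemmas, and an external bound on reciprocal moments. This paper gives a short and self-contained proof. Task adaptation is viewed as iterating one near-identity map of the entire meta-parameter. A single induction then controls both the smoothness and the variance, and the triangle inequality handles the random learning rate. The theorem is recovered for the same algorithm, over its whole parameter range, and with constants that are no worse and no longer involve the number of tasks. Two corrections to the printed statement are needed, and both are implicit in the original proof: the variance bound must cover the training losses, and a dropped factor $\sigma$ must be restored. One-dimensional examples show that the statement is false if either correction is omitted.
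\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{W}{hen} a task comes with few data, related tasks can supply the missing information in the form of a prior. In model-agnostic meta-learning (MAML)~\cite{MAML}, this prior is a shared initialization, which each task refines by a few gradient descent (GD) steps. Later methods also learn a preconditioner~\cite{MetaSGD}. The MetaMiDA algorithm of Zhang, Li, and Giannakis~\cite{ZLG} goes further, and learns a nonlinear mirror map.

The outer loop of these methods is stochastic GD (SGD), but the textbook analysis does not apply directly. Neither the smoothness of the meta-loss nor the variance of its stochastic gradient is uniformly bounded, and the learning rate is itself estimated from a random batch. These obstacles were overcome for MAML in~\cite{FMO,JYL}. The main theorem of~\cite{ZLG}, numbered Theorem~6 there, does so for MetaMiDA. Its proof, the only one we know of, expands the gradients with respect to (wrt) the initialization and the mirror map separately, and compares the trajectories of pairs of tasks.

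The present work shows that neither step is necessary. It makes three contributions.
\begin{enumerate}
\item[C1.] The convergence theorem of~\cite{ZLG}, with its explicit constants, is given an elementary proof that invokes no result from the meta-learning literature.
\item[C2.] The same proof removes the number of tasks from the constants, the step sizes, and the batch sizes.
\item[C3.] Two omissions in the printed statement are identified, and each is shown to make it false. A high-probability guarantee is proved that does hold under the printed assumptions.
\end{enumerate}

\textbf{Notation.} Norms are Euclidean for vectors and spectral for matrices. The Jacobian of a map $u$ is $\partial u$, its Lipschitz constant is $\Lip(u)$, and $\nabla_j$ is the gradient wrt the $j$-th block. For vectors $\bx_t$ indexed by a uniform task $t\in\{1,\ldots,T\}$, let
\[
\rms(\bx_t):=(\E_t\|\bx_t\|^2)^{1/2},\qquad \sd(\bx_t):=\rms(\bx_t-\E_t\bx_t).
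\]
Both satisfy the triangle inequality, and $\sd\le\rms$.

\section{Preliminaries}
This section specifies the algorithm, states the theorem to be proved, and locates the difficulty in the existing analysis.

\subsection{Problem setup}
Task $t$ has training and validation losses $\ltrn_t,\lval_t:\mathbb{R}^d\to\mathbb{R}$. The meta-parameter $\btheta=(\btheta_z,\btheta_h)\in\mathbb{R}^D$ consists of a dual initialization $\btheta_z\in\mathbb{R}^d$ and the parameter $\btheta_h$ of a conjugate distance-generating function $h^*$. Write $\psi(\btheta):=\nabla_1h^*(\btheta_z;\btheta_h)$ for the inverse mirror map, and $f_t:=\lval_t\circ\psi$. With $K\ge1$ adaptation steps of size $\alpha>0$, the meta-loss is $\cL:=\E_t\cL_t$, where
\begin{equation}\label{eq:obj}
\cL_t(\btheta):=f_t(\bz_t^K,\btheta_h),\qquad
\bz_t^0=\btheta_z,\qquad
\bz_t^{k+1}=\bz_t^k-\alpha\nabla\ltrn_t\big(\psi(\bz_t^k,\btheta_h)\big).
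\end{equation}
The five Lipschitz bounds below are taken to be positive.

\begin{assumption}[Loss functions]\label{as:loss}
All $\ltrn_t$ and $\lval_t$ are bounded below, with $G_\ell$-Lipschitz gradients and $H_\ell$-Lipschitz Hessians. All $\nabla f_t$ are $G_{\ell h}$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
At every $\bphi\in\mathbb{R}^d$, $\sd(\nabla\lval_t(\bphi))\le\sigma$ and $\sd(\nabla\ltrn_t(\bphi))\le\sigma$.
\end{assumption}

\begin{assumption}[Inverse mirror map]\label{as:map}
$\Lip(\psi)\le G_h$ and $\Lip(\partial\psi)\le H_h$.
\end{assumption}

Let $\bv_t:=\nabla f_t(\bz_t^K,\btheta_h)\in\mathbb{R}^D$, and let $\bg_t\in\mathbb{R}^d$ be its first block. Define
\begin{gather*}
\gamma:=1+\alpha G_hG_\ell,\qquad \delta:=\gamma^K-1,\qquad
\kappa:=\frac{G_hH_\ell}{G_\ell}+\frac{H_h}{G_h},\qquad G_0:=\gamma^{2K}G_{\ell h},\\
C_{G,1}:=\kappa\delta\gamma^{K},\qquad C_{G,2}:=\kappa\delta\gamma^{K-1},\qquad
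G_j(\btheta):=G_0+C_{G,j}\E_t\|\bg_t\|,\quad j=1,2.
\end{gather*}
The $C_{G,j}$ are those of~\cite{ZLG}; the longer formula given there for $C_{G,2}$ collapses because $\alpha KG_hG_\ell=K(\gamma-1)$. In particular,
\begin{equation}\label{eq:order}
G_0\le G_2\le G_1\le\gamma G_2 .
\end{equation}

At iteration $r$, MetaMiDA draws task batches $\mathcal{B}^r$ and $\hat{\mathcal{B}}^r$ of sizes $B$ and $\hat B$, independently of each other and of the past. With $\btheta_1:=\btheta_z$, $\btheta_2:=\btheta_h$, and $\bg_t$ evaluated at $\btheta^r$, it updates
\begin{equation}\label{eq:alg}
\btheta_j^{r+1}=\btheta_j^r-\frac{\beta_j}{B}\sum_{t\in\mathcal{B}^r}\nabla_j\cL_t(\btheta^r),\qquad
\beta_j:=\frac1{C_\beta\hat G_j},\qquad
\hat G_j:=G_0+\frac{C_{G,j}}{\hat B}\sum_{t\in\hat{\mathcal{B}}^r}\|\bg_t\|
\end{equation}
for $j=1,2$, where $C_\beta>0$. Sampling is uniform, with or without replacement. Either way, the mean of $\bx_t$ over a batch of size $n$ is unbiased and has variance at most $\sd^2(\bx_t)/n$. Finally, $\rho$ is an independent uniform index in $\{0,\ldots,R-1\}$, and $\Delta:=\E\cL(\btheta^0)-\inf\cL<\infty$.

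\subsection{Past works on convergence}
Fallah, Mokhtari, and Ozdaglar~\cite{FMO} analyzed one-step MAML using a learning rate of the type~\eqref{eq:alg}. Ji, Yang, and Liang~\cite{JYL} treated $K$ steps, and allowed distinct training and validation losses whose gradients stay within a bounded distance. Neither work has a learnable mirror map. Chayti and Jaggi~\cite{CJ} reduce meta-learning to optimization under generalized smoothness, but their inner problem is proximal, and they assume a bound on the meta-gradient variance. Here such a bound must be derived.

The result of~\cite{ZLG} is expressed through the constants
\begin{gather*}
\zeta:=2\alpha+\frac{(\gamma^K-\gamma)(\sqrt T+1)}{G_hG_\ell},\qquad
C_{\cL,1}:=\frac{1+\delta}{1-\delta},\qquad
C_{\cL,2}:=G_{\ell h}\zeta+G_h\sqrt T,\\
C_{B,1}:=\frac{2C_\beta}{\sqrt T+1},\qquad
C_{B,2}:=2C_{\cL,1}^2-1+3\gamma(C_{\cL,1}-1)^2,\\
\eta_1:=\frac{1-\delta}{C_\beta C_{G,1}}\Big(1-\frac{B+C_{B,2}}{C_{B,1}B}\Big),\qquad
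\eta_3:=\frac{1-\delta}{C_\beta C_{G,2}}\Big(1-\frac{B+2}{C_{B,1}B}\Big),\\
\eta_{2j}:=C_{\cL,2}\,\sigma+\frac{(1-\delta)G_0}{C_{G,j}}\quad(j=1,2),\qquad
\eta_5:=\frac{5C_{\cL,1}^2C_{\cL,2}^2\sigma^2}{G_0C_{B,1}C_\beta}.
\end{gather*}

\begin{theorem}[Convergence of MetaMiDA {\cite[Theorem 6]{ZLG}}]\label{thm:target}
Let Assumptions~\ref{as:loss}--\ref{as:map} hold, and let
\begin{equation}\label{eq:cond}
\delta<1,\qquad C_{B,1}>1,\qquad
\hat B\ge\frac{2C_{G,1}^2(C_{\cL,2}+G_h)^2\sigma^2}{G_0^2\sqrt T},\qquad
B\ge\frac{\max\{C_{B,2},2\}}{C_{B,1}-1}.
\end{equation}
Then, with $\cE:=\Delta/R+\eta_5/B$, the iterates~\eqref{eq:alg} satisfy
\begin{subequations}\label{eq:bounds}
\begin{align}
\E\|\nabla_1\cL(\btheta^\rho)\|&\le\frac{\cE}{2\eta_1}+\sqrt{\frac{\cE^2}{4\eta_1^2}+\frac{\eta_2\cE}{\eta_1}},\label{eq:bound1}\\
\E\|\nabla_2\cL(\btheta^\rho)\|&\le\sqrt{\frac{\cE}{\eta_3}\big(\E\|\nabla_1\cL(\btheta^\rho)\|+\eta_4\big)},\label{eq:bound2}
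\end{align}
\end{subequations}
where a bound with a zero denominator is read as $+\infty$.
\end{theorem}

The condition $\delta<1$ is the step size condition $\alpha<(2^{1/K}-1)/(G_hG_\ell)$ of~\cite{ZLG}.

\begin{remark}[Two corrections to the printed statement]\label{rem:fix}
First, Assumption~2 is printed in~\cite{ZLG} for the validation losses only, whereas the proof of Lemma~11 there applies it to the training losses. Second, $\eta_2$ and $\eta_4$ are printed with $C_{\cL,2}$ in place of $C_{\cL,2}\sigma$. The factor $\sigma$ is present in Appendix~D of~\cite{ZLG}, and is lost when that estimate is quoted in Appendix~E. (For $\sigma\le1$, the bounds above imply the printed ones.) Section~\ref{sec:tests} shows that the theorem fails if either correction is omitted.
\end{remark}

\subsection{Key challenge in the analysis}
Assumption~\ref{as:var} compares tasks at a \emph{common} point, but adaptation moves each task to a point of its own. In~\cite{ZLG}, this is resolved by pairing trajectories and bounding one term of an average by $T$ times the average. That step is the origin of the factors $\sqrt T$ above. In addition, $\nabla_1\cL_t$ and $\nabla_2\cL_t$ have different chain-rule expansions, so that most estimates are carried out twice.

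\section{Convergence via a near-identity adaptation map}
Our approach is to treat $\btheta_h$ as a state that does not move, and to compare all tasks at their mean state. The proofs for this section are in Appendices~\ref{app:unroll}--\ref{app:target}.

\subsection{Adaptation as one iterated map}
Define $\Phi_t:\mathbb{R}^D\to\mathbb{R}^D$ by
\[
\Phi_t(\btheta):=\btheta-\alpha\big(\nabla\ltrn_t(\psi(\btheta)),\,\mathbf{0}\big).
\]
Its $k$-fold iterate is $\Phi_t^k(\btheta)=(\bz_t^k,\btheta_h)$, and thus $\cL_t=f_t\circ\Phi_t^K$. The next lemma passes variance bounds through such compositions.

\begin{lemma}[Freezing at the mean]\label{lem:freeze}
Let the maps $u_t$ be $L$-Lipschitz, with $\sd(u_t(\bx))\le c$ at every fixed $\bx$. Then any task-dependent points $\bx_t$ satisfy $\sd(u_t(\bx_t))\le c+L\sd(\bx_t)$.
\end{lemma}

One induction now supplies all that is needed about the inner loop.

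\begin{proposition}[Unrolled adaptation]\label{prop:unroll}
Under Assumptions~\ref{as:loss} and~\ref{as:map}, $\|\partial\Phi_t^K-\bI\|\le\delta$ everywhere, and $\Lip(\partial\Phi_t^K)\le C_{G,2}$. If Assumption~\ref{as:var} also holds, then at every $\btheta$
\begin{equation}\label{eq:s}
\sd(\bv_t)\le s:=\Big(G_h+\frac{\delta G_{\ell h}}{G_hG_\ell}\Big)\sigma .
\end{equation}
\end{proposition}

\subsection{Meta-gradient and learning rate}
Since $\Phi_t^K$ leaves $\btheta_h$ fixed, only the first $d$ rows of $\partial\Phi_t^K-\bI$ can be nonzero. Let $\bA_t\in\mathbb{R}^{D\times d}$ be the transpose of these rows. The chain rule and Proposition~\ref{prop:unroll} give one formula for both blocks of the meta-gradient:
\begin{equation}\label{eq:key}
\nabla\cL_t=(\partial\Phi_t^K)^\top\bv_t=\bv_t+\bA_t\bg_t,\qquad
\|\bA_t\|\le\delta,\qquad \Lip(\bA_t)\le C_{G,2}.
\end{equation}
The estimates required by SGD follow directly.

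\begin{proposition}[Smoothness, noise, and learning rate]\label{prop:sgd}
Let Assumptions~\ref{as:loss} and~\ref{as:map} hold, and let $\delta<1$. Fix $\btheta$ at which $\sd(\bv_t)\le s$, and put $a_j:=\|\nabla_j\cL(\btheta)\|$ and $G_j:=G_j(\btheta)$. For all $\tilde\btheta$ and $j=1,2$,
\begin{subequations}
\begin{gather}
\|\nabla\cL(\tilde\btheta)-\nabla\cL(\btheta)\|\le G_2\|\tilde\btheta-\btheta\|,\label{eq:smooth}\\
\rms(\bg_t)\le\frac{a_1+s}{1-\delta},\qquad
\sd(\nabla\cL_t(\btheta))\le\frac{\delta a_1+s}{1-\delta},\label{eq:noise}\\
\E\beta_j\ge\frac1{C_\beta G_j},\qquad
\E\beta_j^2\le\frac{2q}{C_\beta G_j^2},\qquad\text{where}\quad
q:=\frac1{2C_\beta}\Big(1+\frac{C_{G,1}s}{G_0\hat B^{1/2}}\Big)^2.\label{eq:rate}
\end{gather}
\end{subequations}
\end{proposition}

\subsection{Convergence with constants free of the number of tasks}
The main guarantee needs only one condition linking $C_\beta$, $B$, and $\hat B$. Define
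\begin{gather*}
\lambda_1:=1-q\Big(1+\frac{2\gamma\delta^2}{(1-\delta)^2B}\Big),\qquad \lambda_2:=1-q,\\
\bar\eta_{2j-1}:=\frac{(1-\delta)\lambda_j}{C_\beta C_{G,j}},\qquad
\bar\eta_{2j}:=s+\frac{(1-\delta)G_0}{C_{G,j}}\quad(j=1,2),\qquad
\bar\eta_5:=\frac{2qs^2}{(1-\delta)^2C_\beta G_0}.
\end{gather*}

\begin{theorem}[Convergence with $T$-free constants]\label{thm:main}
Let Assumptions~\ref{as:loss}--\ref{as:map} hold, with $\delta<1$ and $\lambda_1>0$. Then~\eqref{eq:bounds} holds with every $\eta_i$, including the one in $\cE$, replaced by $\bar\eta_i$.
\end{theorem}

Theorem~\ref{thm:target} follows by comparing constants: \eqref{eq:cond} forces $\lambda_1>0$, and each $\bar\eta_i$ is at least as favorable as $\eta_i$; see Appendix~\ref{app:target}. The rate is another consequence.

\begin{corollary}[Convergence rate]\label{cor:rate}
Let Assumptions~\ref{as:loss}--\ref{as:map} hold, with $\delta<1$, $C_\beta>1/2$, and $0<\epsilon\le1$. With $\hat B=\Omega(\sigma^2)$ and $B=\Omega(1+\sigma^2\epsilon^{-2})$, a number $R=\mathcal{O}(\epsilon^{-2})$ of iterations suffices for $\E\|\nabla\cL(\btheta^\rho)\|\le\epsilon$. The hidden constants depend only on $\delta$, $C_\beta$, the five Lipschitz bounds, and upper bounds on $\Delta$ and $\sigma$.
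\end{corollary}

The choice $\delta=T^{-1/2}$ and $C_\beta=\sqrt T$, admissible for $T\ge2$, gives the rate in~\cite[Corollary 7]{ZLG}. One may now take $\delta=1/2$ and $C_\beta=1$ instead, so that neither step size shrinks with $T$.

\begin{remark}[Comparison with the existing proof]
The table lists the parts of~\cite{ZLG} that are no longer needed.
\begin{center}
\begin{tabular}{ll}
\toprule
Step in~\cite{ZLG} & Replacement\\
\midrule
Blockwise smoothness and descent (Appendix B; Lemmas 9, 14) & Induction~\eqref{eq:ind} and formula~\eqref{eq:key}\\
Pairwise task comparisons (Appendix C; Lemmas 10, 11) & Lemma~\ref{lem:freeze}\\
Blockwise second moments (Appendix D; Lemmas 12, 13) & Inequality~\eqref{eq:absorb}\\
External theorem on reciprocal moments (Appendix C) & Inequality~\eqref{eq:recip}\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\begin{remark}[Origin of the ingredients]
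The outer scheme is that of~\cite{FMO,JYL}, also followed in~\cite{ZLG}: bound the smoothness by task gradients, bound these by the meta-gradient, and telescope. Near-identity bounds for the inner Jacobian appear in~\cite{JYL}, and appending parameters to the state is a standard device of sensitivity analysis. Lemma~\ref{lem:freeze} adapts the comparison with the averaged iterate used to control consensus errors in local SGD; see, e.g.,~\cite{KMR,WPS,Patel}. What is added here is their combination through~\eqref{eq:key}, along with the elementary treatment of the learning rate.
\end{remark}

\section{Analytical tests of the printed statement}\label{sec:tests}
This section justifies Remark~\ref{rem:fix}, and is not used in proving the results above. Both examples take $d=K=1$, $T=2$, $\alpha=1/2$, $h^*(z;\btheta_h)=z^2/2$, and $\xi_t:=(-1)^t$. Only the scalar $\theta:=\btheta_z$ matters, and all five Lipschitz bounds can be set to $1$. Thus $\delta=1/2$, $G_0=9/4$, $C_{G,1}=3/2$, and $C_{B,2}=35$. Choose $C_\beta=50$. Then $C_{B,1}>41$, so every $B\ge1$ is admissible and gives $\eta_1>0$.

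\subsection{Variance of the training losses}
Let $\lval_t(\phi)=\phi^2/2$ and $\ltrn_t(\phi)=(\phi-\xi_t)^2/2$. The printed assumption holds with $\sigma=0$, which permits $B=\hat B=1$ and gives $\eta_5=0$. Bound~\eqref{eq:bound1} would then force $\E|\nabla_1\cL(\theta^\rho)|\to0$ as $R\to\infty$.

However, $g_t=(\theta+\xi_t)/2$, $\nabla_1\cL_t=(\theta+\xi_t)/4$, and $\nabla_1\cL=\theta/4$. Whenever $|\theta^r|\le1/2$, we have $\hat G_1\le4$ and $|\nabla_1\cL_t|\ge1/8$, so the next step has length at least $1/1600$. Hence $|\theta^r|+|\theta^{r+1}|\ge1/1600$ for every $r$, and $\E|\nabla_1\cL(\theta^\rho)|\ge1/12800$ for every even $R$.

\subsection{The dropped factor}
Let $\ltrn_t=0$, $\lval_t(\phi)=(\phi+\sigma\xi_t)^2/2$, and $\theta^0=1$. Assumption~\ref{as:var} now holds in full, with $\Delta=1/2$ and $g_t=\nabla_1\cL_t=\theta+\sigma\xi_t$. Sample tasks independently, as the proof in~\cite{ZLG} does, with $B=\lceil\sigma^4\rceil$ and any admissible $\hat B$. Fix $R$ and let $\sigma\to\infty$.

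When $|\theta^r|\le2<\sigma$, the batch gradient has conditional second moment at most $5$, and $\beta_1\le1/(75(\sigma-2))$. By induction on $r$, each $\theta^r\to1$ in probability, so $\liminf\E|\nabla_1\cL(\theta^\rho)|\ge1$. Meanwhile $\cE\to1/(2R)$, $\eta_1$ has a positive limit, and the printed $\eta_2$ does not depend on $\sigma$. The printed bound~\eqref{eq:bound1} thus tends to a quantity of order $R^{-1/2}$, a contradiction for large $R$.

\subsection{What remains without a variance assumption}
Under the printed assumptions, the rate still holds outside an event of small probability. In fact, this needs no variance bound at all. The proof in Appendix~\ref{app:novar} bounds gradients by function values, as in~\cite{KR}, and uses a stopping time, as in~\cite{Li}.

\begin{proposition}[Convergence without Assumption~\ref{as:var}]\label{prop:novar}
Let Assumptions~\ref{as:loss} and~\ref{as:map} hold, with $\delta<1$. Put $W:=\cL-\E_t\inf\lval_t\ge0$, and fix $p\in(0,1)$ and a positive $\bar\Delta\ge\E W(\btheta^0)$. Compute $q$, $\lambda_j$, and $\bar\eta_i$ with $s:=2(G_{\ell h}\bar\Delta/p)^{1/2}$. If $\lambda_1>0$ and $B\ge\bar\eta_5R/\bar\Delta$, there is an event $\mathcal{A}$ of probability at least $1-p$ such that~\eqref{eq:bounds} holds with the constants $\bar\eta_i$, with $\cE=2\bar\Delta/R$, and with each gradient norm multiplied by the indicator $1_{\mathcal{A}}$.
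\end{proposition}

\section{Concluding remarks}
The convergence of MetaMiDA rests on three properties of the adaptation map: its Jacobian is close to the identity, this Jacobian is Lipschitz, and its output has bounded variance across tasks. One induction establishes all three. They yield the corrected theorem of~\cite{ZLG} with constants that do not depend on the number of tasks. The proof never uses that $\psi$ is the gradient of a convex function, so it covers any map $\psi$ obeying the stated assumptions.

\appendices

\section{Proof of Lemma~\ref{lem:freeze} and Proposition~\ref{prop:unroll}}\label{app:unroll}
With $\bar\bx:=\E_t\bx_t$, the lemma follows from
\[
\sd(u_t(\bx_t))\le\sd(u_t(\bar\bx))+\rms\big(u_t(\bx_t)-u_t(\bar\bx)\big)\le c+L\sd(\bx_t).
\]

For the proposition, consider one step first. The Jacobian of $\nabla\ltrn_t\circ\psi$ is $(\nabla^2\ltrn_t\circ\psi)\,\partial\psi$. Its factors are bounded by $G_\ell$ and $G_h$, and are Lipschitz with constants $H_\ell G_h$ and $H_h$. Since $H_\ell G_h^2+G_\ell H_h=\kappa G_hG_\ell$, we obtain
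\[
\|\partial\Phi_t-\bI\|\le\gamma-1,\qquad \Lip(\partial\Phi_t)\le\kappa(\gamma-1),\qquad \sd(\Phi_t(\btheta))\le\alpha\sigma
\]
where only the last bound uses Assumption~\ref{as:var}. We claim that for all $k\ge0$,
\begin{equation}\label{eq:ind}
\|\partial\Phi_t^k-\bI\|\le\gamma^k-1,\qquad
\Lip(\partial\Phi_t^k)\le\kappa\gamma^{k-1}(\gamma^k-1),\qquad
\sd(\Phi_t^k(\btheta))\le\alpha\sigma\frac{\gamma^k-1}{\gamma-1}.
\end{equation}
This is trivial for $k=0$. If it holds for $k$, then $\|\partial\Phi_t^k\|\le\gamma^k$, so $\Phi_t^k$ is $\gamma^k$-Lipschitz. Hence
\begin{align*}
\|\partial\Phi_t^{k+1}-\bI\|&\overset{(a)}{\le}(\gamma-1)\gamma^k+(\gamma^k-1)=\gamma^{k+1}-1,\\
\Lip(\partial\Phi_t^{k+1})&\overset{(a)}{\le}\kappa(\gamma-1)\gamma^{k}\cdot\gamma^k+\gamma\cdot\kappa\gamma^{k-1}(\gamma^k-1)=\kappa\gamma^k(\gamma^{k+1}-1),\\
\sd(\Phi_t^{k+1}(\btheta))&\overset{(b)}{\le}\alpha\sigma+\gamma\cdot\alpha\sigma\frac{\gamma^k-1}{\gamma-1}=\alpha\sigma\frac{\gamma^{k+1}-1}{\gamma-1}
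\end{align*}
where $(a)$ uses $\partial\Phi_t^{k+1}=(\partial\Phi_t\circ\Phi_t^k)\,\partial\Phi_t^k$, and $(b)$ is Lemma~\ref{lem:freeze} for $u_t=\Phi_t$.

Taking $k=K$ gives the first two assertions, and $\sd(\Phi_t^K(\btheta))\le\delta\sigma/(G_hG_\ell)$. At any fixed point, $\nabla f_t=(\partial\psi)^\top(\nabla\lval_t\circ\psi)$ has $\sd$ at most $G_h\sigma$. Lemma~\ref{lem:freeze} for $u_t=\nabla f_t$ and $\bx_t=\Phi_t^K(\btheta)$ now gives~\eqref{eq:s}. \qed

\section{Proof of Proposition~\ref{prop:sgd}}\label{app:sgd}
\emph{Smoothness.} Mark the quantities evaluated at $\tilde\btheta$ with a tilde. By~\eqref{eq:key},
\[
\nabla\cL_t(\tilde\btheta)-\nabla\cL_t(\btheta)=\partial\Phi_t^K(\tilde\btheta)^\top(\tilde\bv_t-\bv_t)+(\tilde\bA_t-\bA_t)\bg_t .
\]
Here $\|\partial\Phi_t^K\|\le\gamma^K$, and $\bv_t=\nabla f_t\circ\Phi_t^K$ is $\gamma^KG_{\ell h}$-Lipschitz. The right side thus has norm at most $(G_0+C_{G,2}\|\bg_t\|)\|\tilde\btheta-\btheta\|$. Averaging over $t$ proves~\eqref{eq:smooth}.

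\emph{Noise.} Averaging the first block of~\eqref{eq:key} gives $\|\E_t\bg_t\|\le a_1+\delta\rms(\bg_t)$. As $\sd(\bg_t)\le\sd(\bv_t)\le s$,
\begin{equation}\label{eq:absorb}
\rms(\bg_t)\le\|\E_t\bg_t\|+\sd(\bg_t)\le a_1+\delta\rms(\bg_t)+s .
\end{equation}
Rearranging yields the first bound in~\eqref{eq:noise}. The second follows from it, because~\eqref{eq:key} gives $\sd(\nabla\cL_t)\le s+\delta\rms(\bg_t)$.

\emph{Learning rate.} Since $\E\hat G_j=G_j$, the bound on $\E\beta_j$ is Jensen's inequality. Since $\hat G_j\ge G_0$,
\begin{equation}\label{eq:recip}
C_\beta G_j\beta_j=\frac{G_j}{\hat G_j}\le1+\frac{|\hat G_j-G_j|}{G_0}.
\end{equation}
Lemma~\ref{lem:freeze} for $u_t=\|\cdot\|$ gives $\sd(\|\bg_t\|)\le s$, so $\E(\hat G_j-G_j)^2\le C_{G,1}^2s^2/\hat B$. The triangle inequality in $L^2$, applied to~\eqref{eq:recip}, then gives $\E(C_\beta G_j\beta_j)^2\le2C_\beta q$. This is the second bound in~\eqref{eq:rate}. \qed

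\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Integrating~\eqref{eq:smooth} along a segment gives $\cL(\tilde\btheta)\le\cL(\btheta)+\langle\nabla\cL(\btheta),\tilde\btheta-\btheta\rangle+\frac{G_2}{2}\|\tilde\btheta-\btheta\|^2$. Apply this to the update~\eqref{eq:alg}. Let $\E_r$ denote expectation given $\btheta^0,\ldots,\btheta^r$, and evaluate $a_j$, $G_j$, and $\nabla\cL_t$ at $\btheta^r$. Then
\begin{align}
\E_r\cL(\btheta^{r+1})-\cL(\btheta^r)
&\overset{(a)}{\le}\sum_{j=1}^2\Big[-a_j^2\,\E_r\beta_j+\frac{G_2}{2}\Big(a_j^2+\frac{\sd^2(\nabla_j\cL_t)}{B}\Big)\E_r\beta_j^2\Big]\nonumber\\
&\overset{(b)}{\le}-\sum_{j=1}^2\frac{(1-q)a_j^2}{C_\beta G_j}+\frac{q\sd^2(\nabla\cL_t)}{C_\beta G_2B}\nonumber\\
&\overset{(c)}{\le}-\sum_{j=1}^2\frac{\lambda_ja_j^2}{C_\beta G_j}+\frac{\bar\eta_5}{B}
\;\overset{(d)}{\le}\;-\sum_{j=1}^2\frac{\bar\eta_{2j-1}a_j^2}{a_1+\bar\eta_{2j}}+\frac{\bar\eta_5}{B}\label{eq:step}
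\end{align}
where $(a)$ uses the independence of the two batches, and $(b)$ uses~\eqref{eq:rate} with $G_2\le G_j$. Steps $(c)$ and $(d)$ use, respectively,
\[
\frac{\sd^2(\nabla\cL_t)}{G_2}\le\frac{2}{(1-\delta)^2}\Big(\frac{\gamma\delta^2a_1^2}{G_1}+\frac{s^2}{G_0}\Big)
\qquad\text{and}\qquad
G_j\le\frac{C_{G,j}(a_1+\bar\eta_{2j})}{1-\delta},
\]
which follow from~\eqref{eq:noise} and~\eqref{eq:order}. Step $(d)$ also needs $\lambda_2\ge\lambda_1>0$.

By~\eqref{eq:step} and induction, every $\E\cL(\btheta^r)$ is finite. Take expectations and average over $r=0,\ldots,R-1$. With $a_j$ now evaluated at $\btheta^\rho$ and $\cE=\Delta/R+\bar\eta_5/B$, this gives $\E[a_j^2/(a_1+\bar\eta_{2j})]\le\cE/\bar\eta_{2j-1}$ for $j=1,2$. In particular $\E a_1<\infty$, because $a_1\le\bar\eta_2+a_1^2/(a_1+\bar\eta_2)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
(\E a_j)^2\le\E\Big[\frac{a_j^2}{a_1+\bar\eta_{2j}}\Big]\,(\E a_1+\bar\eta_{2j})\le\frac{\cE}{\bar\eta_{2j-1}}(\E a_1+\bar\eta_{2j}).
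\end{equation}
For $j=2$ this is~\eqref{eq:bound2}. For $j=1$ it is a quadratic inequality in $\E a_1$, whose solution is~\eqref{eq:bound1}. \qed

\section{Proof of Theorem~\ref{thm:target} and Corollary~\ref{cor:rate}}\label{app:target}
As $T\ge1$ and $\alpha=(\gamma-1)/(G_hG_\ell)$, we have $\zeta\ge2\delta/(G_hG_\ell)$. Hence $s\le C_{\cL,2}\sigma$ and $2s\le(C_{\cL,2}+G_h)\sigma$. The latter and~\eqref{eq:cond} give $C_{G,1}^2s^2/(G_0^2\hat B)\le\sqrt T/8$, so
\[
2C_\beta q\le1+\frac{T^{1/4}}{\sqrt2}+\frac{\sqrt T}{8}\le1+\sqrt T,\qquad\text{that is,}\qquad q\le\frac1{C_{B,1}}.
\]
Moreover, $2\gamma\delta^2/(1-\delta)^2=\gamma(C_{\cL,1}-1)^2/2<C_{B,2}$. Together with the condition on $B$, these yield
\[
\lambda_1>1-\frac{B+C_{B,2}}{C_{B,1}B}\ge0,\qquad
\lambda_2>1-\frac{B+2}{C_{B,1}B}\ge0 .
\]
Thus Theorem~\ref{thm:main} applies, and $\bar\eta_i\ge\eta_i$ for $i=1,3$. From $s\le C_{\cL,2}\sigma$, $q\le1/C_{B,1}$, and $1/(1-\delta)\le C_{\cL,1}$, we also get $\bar\eta_i\le\eta_i$ for $i=2,4,5$. The right sides of~\eqref{eq:bounds} are nonincreasing in $\eta_1,\eta_3$ and nondecreasing in $\eta_2,\eta_4,\eta_5$. This proves Theorem~\ref{thm:target}.

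For the corollary, let $q_0$ be the midpoint of $1/(2C_\beta)$ and $1$. Since $s=\mathcal{O}(\sigma)$, taking $\hat B=\Omega(\sigma^2)$ gives $q\le q_0$, and then $B=\Omega(1)$ gives $\lambda_j\ge(1-q_0)/2$. Consequently $1/\bar\eta_1$, $1/\bar\eta_3$, $\bar\eta_2$, and $\bar\eta_4$ are $\mathcal{O}(1)$, while $\bar\eta_5=\mathcal{O}(\sigma^2)$. These estimates are uniform in $K$, because $1\le\gamma\le\gamma^K=1+\delta$. For $\cE\le1$, both bounds in~\eqref{eq:bounds} are therefore $\mathcal{O}(\sqrt{\cE})$, where $\cE=\mathcal{O}(1/R+\sigma^2/B)$. \qed

\section{Proof of Proposition~\ref{prop:novar}}\label{app:novar}
A gradient step of size $1/G_{\ell h}$ from $\Phi_t^K(\btheta)$ lowers $f_t$ by at least $\|\bv_t\|^2/(2G_{\ell h})$, while $f_t\ge\inf\lval_t$. Hence $\sd^2(\bv_t)\le\rms^2(\bv_t)\le2G_{\ell h}W(\btheta)$.

Let $\tau$ be the first $r<R$ with $W(\btheta^r)>2\bar\Delta/p$, and let $\tau:=R$ if there is none. On the event $\{r<\tau\}$, which is determined by $\btheta^0,\ldots,\btheta^r$, we have $\sd(\bv_t)\le s$ at $\btheta^r$. So~\eqref{eq:step} holds there, as it uses Assumption~\ref{as:var} only through this bound. Multiplying~\eqref{eq:step} by $1_{\{r<\tau\}}$, taking expectations, and summing give
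\[
\E W(\btheta^\tau)+\E\sum_{r<\tau}\sum_{j=1}^2\frac{\bar\eta_{2j-1}\|\nabla_j\cL(\btheta^r)\|^2}{\|\nabla_1\cL(\btheta^r)\|+\bar\eta_{2j}}
\le\bar\Delta+\frac{R\bar\eta_5}{B}\le2\bar\Delta .
\]
Both terms on the left are nonnegative. Markov's inequality for the first shows that $\mathcal{A}:=\{\tau=R\}$ has probability at least $1-p$. The second gives~\eqref{eq:CS} with $a_j:=1_{\mathcal{A}}\|\nabla_j\cL(\btheta^\rho)\|$ and $\cE=2\bar\Delta/R$, and the bounds follow as before. \qed

\end{document}
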